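# SHARP APPROXIMATION RATIOS FOR DIFFUSION-BASED COVERAGE DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion-based Decision-Focused Learning (*DFL*) fits a distribution of outcomes and then optimizes against it. Cost-Weighted Cross-Entropy (*CWCE*) was recently proposed as a complement to the diffusion loss, but its regret bound needs every feasible decision as a candidate and discards the diffusion term. We determine, up to constants, what the two losses guarantee for coverage costs with budget $b$. Suppose the likelihood-weighted diffusion excess risk above noise level $\sigma$ is at most $\epsilon$, and let $\kappa=(b\sigma^2)^{1/3}/\log(1/\epsilon)$. First, the model's optimal decision has worst-case approximation ratio $\Theta(\kappa^3)$. Second, CWCE improves this to $\Theta(\kappa^{3/2})$ when the candidates are the model's decision, the hindsight-optimal decisions, and up to $1/\epsilon$ prescribed sets including the empty set. Third, a randomized greedy rule attains $\Theta(\kappa)$ without CWCE, and no rule applied to the model does better. The upper bounds allow an additive error $3b(1+\sigma)\epsilon^{1/4}$. The matching lower bounds assume large $\kappa$, $\sigma$ bounded below, at least $b^3$ items, and $e^{-b/\sigma^2}\le\epsilon\le b^{-16}$.

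## 1 INTRODUCTION

Many decisions under uncertainty select a few items to cover as many users or topics as possible (Wilder et al., 2019). Generative DFL learns a distribution of outcomes and returns the *plug-in decision*, which minimizes expected cost under that distribution (Wang et al., 2026; Zhao et al., 2026). The resulting guarantee depends on what the training losses reveal about expected costs.

Anonymous (2027) add CWCE to diffusion training with weight $\lambda$. They prove that joint excess risk $\epsilon$ gives regret at most $\sqrt{2B\epsilon/\lambda}$, where $B$ bounds the sum of expected costs over all decisions. Their implementation uses a much smaller candidate set, to which this bound does not apply. Their proof also uses only that the diffusion excess risk is nonnegative. It therefore leaves open whether the two losses together guarantee more than either alone. We answer this question for the coverage cost behind two of their three tasks.

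The closest earlier results concern estimation. In noisy population recovery, estimating the probability of one $b$-bit string to constant accuracy under a constant rate of bit flips takes $\exp(\Theta(b^{1/3}))$ samples (Polyanskiy et al., 2017; De et al., 2020). These additive bounds give no decision guarantee at polynomial accuracy. Linial & Nisan (1990) show that intersections of at most $k\le\sqrt b$ events determine a union of $b$ events only up to a factor $\Theta(b/k^2)$. For optimization, Balkanski et al. (2017) prove hardness of coverage from sampled function values, without access to a noised outcome distribution. Zhou (2026) shows that small score errors need not give accurate numerical samplers. The obstructions below involve no sampler error.

Our contributions are as follows. *(i)* We construct lower bounds for diffusion training, for diffusion training with candidate-set CWCE, and for arbitrary decision rules. *(ii)* We match all three up to constants, which shows that the two losses are complementary and measures their joint benefit. *(iii)* We give a simple decision rule with the optimal ratio. Table 1 shows the resulting rates.

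Table 1: Worst-case ratio of optimal to achieved coverage, up to the additive error in Theorem 4.2. Here $\sigma$ is fixed, $\epsilon=b^{-16}$, there are at least $b^3$ items, and the candidates are those of Eq. (2), including the empty set.

| Losses controlled | Decision rule | Ratio |
|---|---|---|
| CWCE | plug-in | $\Omega(b/\log^2 b)$ |
| Diffusion | plug-in | $\Theta(b/\log^3 b)$ |
| Diffusion and CWCE | plug-in | $\Theta(b^{1/2}/\log^{3/2} b)$ |
| Diffusion, with or without CWCE | best possible | $\Theta(b^{1/3}/\log b)$ |

## 2 DIFFUSION-BASED COVERAGE DECISIONS

We first define the decision problem and the two excess risks. We fix the input $x$ and omit it. Logarithms are natural.

**Stochastic coverage problem.** There are $m$ items and $K$ topics. The true distribution $q$ and the model $p$ are supported on $[0,1]^{m\times K}$. The decision set $\mathcal Z$ consists of the $b$-element subsets of $[m]$, and

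$$f(y,z)=\frac1K\sum_{j=1}^K\prod_{i\in z}(1-y_{ij}).$$

Apart from the factor $1/K$, this is the Web Advertising cost of Anonymous (2027). For binary $y$ it is also their Diverse Recommendation cost. Write $\mathcal E_p(z)=\mathbb E_pf(y,z)$ for expected cost and $V_p(z)=1-\mathcal E_p(z)$ for expected coverage. Let $z_p$ maximize $V_p$, and let $z^*$ maximize $V_q$. Then $\mathrm{Regret}_q(p)=V_q(z^*)-V_q(z_p)$. Approximation ratios always refer to coverage.

**Diffusion excess risk.** After rescaling, the forward process at noise level $\tau$ is $\tilde y=y+\tau\xi$, with $\xi$ standard Gaussian. For a signed measure $\nu$, write $\nu_\tau=\nu*\mathcal N(0,\tau^2I)$. As in the analysis of Anonymous (2027), the model's denoiser is the one induced by $p$, namely $\hat y_p=\mathbb E_p[y\mid\tilde y]$. The excess noise-prediction loss at level $\tau$ is

$$e_\tau(p)=\tau^{-2}\,\mathbb E_{\tilde y\sim q_\tau}\|\hat y_p-\hat y_q\|_2^2 .$$

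By the mismatched estimation identity (Verdú, 2010), the likelihood-weighted excess risk above level $\sigma$ is

$$\mathcal D_\sigma(p):=\int_\sigma^\infty e_\tau(p)\,\frac{d\tau}{\tau}=D_{\rm KL}(q_\sigma\,\|\,p_\sigma).\tag{1}$$

The level $\sigma$ may be the smallest one in a schedule, or the noise already present in the data (Daras et al., 2024). For $0<\epsilon<1$, we write throughout

$$L=\log(1/\epsilon),\qquad \kappa=(b\sigma^2)^{1/3}/L.$$

**CWCE excess risk.** On a candidate set $\mathcal S$, let $\pi_p(z)\propto\mathcal E_p(z)$ be the normalized cost profile. The population excess risk of CWCE is

$$\mathcal C_{\mathcal S}(p)=\Big(\sum_{z\in\mathcal S}\mathcal E_q(z)\Big)D_{\rm KL}(\pi_q\,\|\,\pi_p).$$

We allow candidates with fewer than $b$ items. The empty set, whose cost is always $1$, fixes the scale that normalization removes.

**Candidate sets.** The CWCE procedure starts from hindsight-optimal decisions and adds decisions computed from the model. We idealize it by

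$$\mathcal S(p)=\mathcal S_0\cup\mathcal S_{\rm hind}\cup\{z_p\}.\tag{2}$$

Here $\mathcal S_0$ is an arbitrary list fixed before $p$ and $q$. The set $\mathcal S_{\rm hind}$ contains a minimizer of $f(y,\cdot)$ for every $y$ in the support of $q$, with ties broken by a fixed order on $\mathcal Z$. It thus includes the initial candidates for every training sample.

## 3 POOLED GREEDY SELECTION

Consider one topic, and let $t_U=\sum_{i\in U}y_i$. The proofs show that a diffusion excess risk of $\epsilon$ resolves $t_U$ near zero at scale $\sigma\sqrt{|U|}/L^{3/2}$. For $|U|=b$, this scale is $\kappa^{3/2}$. The model can therefore confuse a set that covers many outcomes once with a set that covers few outcomes many times.

**Pooling.** A pool of $rb$ items has $r$ times the budget, but its resolution is only $\sqrt r$ times coarser. We exploit this by selecting a large pool at its own resolution and then subsampling it. Set

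$$r=\lceil52\kappa\rceil,\qquad g(u)=\frac{u}{1+u},\qquad \Phi(U)=\frac1K\sum_{j=1}^K\mathbb E_p\,g\Big(r^{-2}\sum_{i\in U}y_{ij}\Big).$$

**Algorithm 1 (Pooled Greedy Selection).**

1. Start with $U=\emptyset$.
2. Until $|U|=\min\{m,rb\}$, add the item that increases $\Phi(U)$ most.
3. Return a uniformly random $b$-element subset $\hat z$ of $U$.

The rule evaluates at most $m^2$ bounded expectations under $p$. It uses three familiar devices: greedy selection (Nemhauser et al., 1978), an auxiliary objective (Filmus & Ward, 2014), and a random subset of promising items (Balkanski et al., 2017). The new point is the choice of pool size $rb$ and scale $r^2$, which lets the greedy certificate pass from $p$ to $q$.

## 4 THEORETICAL ANALYSIS

We give the lower bounds first and then match them.

### 4.1 SMALL EXCESS RISKS PERMIT POOR COVERAGE

**Theorem 4.1 (Limits of Diffusion Training and Candidate Alignment).** *For every $\sigma_0>0$ there is a constant $C$ with the following property. Suppose*

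$$\sigma\ge\sigma_0,\qquad b\ge2,\qquad m\ge b^3,\qquad 16\log b\le L\le b/\sigma^2,\qquad\kappa\ge C,$$

*and let $|\mathcal S_0|\le1/\epsilon$. In each case below, there are distributions $p,q$ on $\{0,1\}^m$, with $K=1$, such that $z_p$ is unique,*

$$V_q(z^*)\ge\tfrac14,\qquad e_\tau(p)\le\epsilon\sigma^2/\tau^2\quad\text{for all }\tau\ge\sigma,\tag{3}$$

*and the stated conclusion holds.*

*(a) $\mathcal E_p=\mathcal E_q$ on $\mathcal S_0\cup\mathcal S_{\rm hind}$, and $V_q(z_p)\le C\kappa^{-3}$.*

*(b) $\mathcal E_p=\mathcal E_q$ on $\mathcal S(p)$, and $V_q(z_p)\le C\kappa^{-3/2}$.*

*(c) Given any randomized rule mapping $p$ to a decision $\hat z$, the pair can be chosen so that $\mathcal E_p=\mathcal E_q$ on $\mathcal S(p)$ and $\mathbb E\,V_q(\hat z)\le C\kappa^{-1}$.*

In (a), the model undervalues a good block of items by a factor of order $\kappa^{3/2}$ and overvalues a decoy by the same factor. Aligning the model's own decision removes only the second error, which gives (b). In (c), about $\kappa$ blocks could each be the good one. Appendix A.1 contains the proof.

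Eq. (3) implies $\mathcal D_\sigma(p)\le\epsilon$. It also bounds by $\epsilon$ the excess of the ordinary diffusion loss under every schedule whose noise levels are at least $\sigma$. In (b) and (c), the CWCE excess is zero, so no choice of $\lambda$ helps.

Two special cases of (b) are useful. Fixing $\sigma$ and taking $\kappa$ to be a large constant gives regret at least $1/8$ at joint excess risk $\exp(-\Omega(b^{1/3}))$. Thus any bound $\mathrm{Regret}\le\Gamma\sqrt\epsilon$ for these candidate sets requires $\Gamma\ge\exp(\Omega(b^{1/3}))$. Taking $\sigma^2=b/L$ and ignoring the diffusion loss gives ratio $\Omega(b/L^2)$, the first row of Table 1.

### 4.2 THE THREE RATIOS ARE ATTAINED

**Theorem 4.2 (Matching Guarantees).** *Let $p,q$ be any distributions on $[0,1]^{m\times K}$, let $\sigma>0$, and suppose $\mathcal D_\sigma(p)\le\epsilon$. Put $r=\lceil52\kappa\rceil$ and $\delta=3b(1+\sigma)\epsilon^{1/4}$.*

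*(a) The plug-in decision satisfies $V_q(z^*)\le64r^3\,(V_q(z_p)+\delta)$.*

*(b) Suppose also that $\mathcal C_{\mathcal S}(p)\le\epsilon$, where $\mathcal S$ contains $z_p$ and some $z_0$ with $V_p(z_0)\le V_p(z_p)/2$, such as $z_0=\emptyset$. Then $V_q(z^*)\le32r^{3/2}\,(V_q(z_p)+\delta)$.*

*(c) Algorithm 1 satisfies $V_q(z^*)\le14r\,(\mathbb E\,V_q(\hat z)+\delta)$.*

The proof, in Appendix A.2, compares coverage with an entire function of $t_U$ whose expectation can be recovered stably from noisy outcomes. In the range of Theorem 4.1, we have $\delta\le6b^{-5/2}\le\kappa^{-3}$. The additive error is therefore no larger than the bounds in that theorem, and all three ratios are tight up to constants depending only on $\sigma_0$.

For completeness, we record what happens at small $\kappa$. The next statement adapts the complex-analytic argument for population recovery (Polyanskiy et al., 2017; De et al., 2020) to Gaussian noise.

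**Proposition 4.3 (Small $\kappa$ Gives Small Regret).** *If $\mathcal D_\sigma(p)\le\epsilon$, then*

$$\mathrm{Regret}_q(p)\le4\max\{\epsilon^{1/4},\ \exp(-\kappa^{-3/2}/18)\}.$$

## 5 CONCLUSION

For coverage costs in the range of Theorem 4.1, candidate-set CWCE improves the plug-in ratio from $\kappa^3$ to $\kappa^{3/2}$. Changing the decision rule improves it to $\kappa$, which is optimal.

These are population results with large constants, and they make no prediction about benchmarks with $b\le20$. The lower bounds do not cover rules that use clean training outcomes directly, or adaptive candidates beyond Eq. (2), such as optimizers of intermediate models. Some restriction on candidates is necessary: exact alignment on $z_p$ and all its single swaps certifies a local optimum, and hence a factor of two (Nemhauser et al., 1978).

## REFERENCES

Anonymous. Cost-weighted cross-entropy for diffusion-based decision-focused learning. Under review at *ICLR*, 2027.

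Eric Balkanski, Aviad Rubinstein, and Yaron Singer. The limitations of optimization from samples. In *STOC*, 2017.

T. Tony Cai and Mark G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

Giannis Daras, Alexandros G. Dimakis, and Constantinos Daskalakis. Consistent diffusion meets Tweedie: Training exact ambient diffusion models with noisy data. In *ICML*, 2024.

Anindya De, Ryan O'Donnell, and Rocco A. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 16, 2020.

Yuval Filmus and Justin Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2), 2014.

Nathan Linial and Noam Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

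Yury Polyanskiy, Ananda Theertha Suresh, and Yihong Wu. Sample complexity of population recovery. In *COLT*, 2017.

Sergio Verdú. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 56(8), 2010.

Prince Zizhuang Wang, Shuyi Chen, Jinhao Liang, Ferdinando Fioretto, and Shixiang Zhu. Gen-DFL: Decision-focused generative learning for robust decision making. In *ICLR*, 2026.

Bryan Wilder, Bistra Dilkina, and Milind Tambe. Melding the data-decisions pipeline: Decision-focused learning for combinatorial optimization. In *AAAI*, 2019.

Zihao Zhao, Christopher Yeh, Lingkai Kong, and Kai Wang. Diffusion-DFL: Decision-focused diffusion models for stochastic optimization. In *ICLR*, 2026.

Yiwei Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

## APPENDIX

## A PROOFS RELATED TO SECTION 4

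Appendix A.1 constructs the hard instances. Appendix A.2 proves the upper bounds.

### A.1 PROOFS RELATED TO SECTION 4.1

The starting point combines polynomial duality, as in Linial & Nisan (1990), with moment matching for Gaussian mixtures, as in Cai & Low (2011). Hiding one good block among several follows Balkanski et al. (2017). The exponents $1$ and $3$ come from the shared mass in Step 3 and the decoy in Step 4, respectively.

**Construction.** Set

$$k=\lceil8L\rceil,\qquad\omega=\sigma_0^2(e^{1/\sigma_0^2}-1)\ge1,\qquad c_0=162\sqrt{2\omega},\qquad C=3c_0^2 .$$

Then $k\le9L$, $2^{-k}\le\epsilon^5$, and $e^{1/\sigma^2}-1\le\omega/\sigma^2$. The hypotheses also give $4c_0\le\kappa\le b^{2/3}L^{-4/3}\le b/2$.

Write $\|\nu\|$ for the total variation norm, $\mathbf 0$ for the point mass at the zero vector, and $\mathbf e_i$ for the point mass at the $i$th unit vector. For a block $A$ of $b$ items, put $u_A=b^{-1}\sum_{i\in A}\mathbf e_i$. Coordinates not mentioned are zero.

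For a signed measure $\nu$ on binary vectors, let $\widehat\nu(I)=\int\prod_{i\in I}y_i\,d\nu$. Call $\nu$ *negligible* if $\widehat\nu(I)=0$ whenever $0\le|I|\le k$, and $\|\nu_\sigma\|\le\epsilon^5$. Negligibility is preserved by linear combinations whose absolute coefficients sum to at most one. It is also preserved by tensoring with a probability measure on other coordinates.

**Step 1: A small signed measure imitates many singletons.** Let $1\le\ell\le\kappa$ be an integer, and let $|W|\le n=\ell b$. We construct $\rho_W$, of total mass zero and supported on the coordinates $W$, such that

$$\|\rho_W\|\le c_0\sqrt\ell\,\kappa^{-3/2}\le\tfrac14,\qquad \Delta_W:=\frac1b\sum_{i\in W}(\mathbf e_i-\mathbf 0)-\rho_W\ \text{ is negligible}.\tag{A.1}$$

Put $\theta_0=\sigma\sqrt{L/(2\omega n)}\le1$. Markov's polynomial inequality states that $|F'(0)|\le(2k^2/\theta_0)\max_{[0,\theta_0]}|F|$ when $\deg F\le k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $w$ on $[0,\theta_0]$ with

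$$\int F\,dw=\frac{F'(0)}b\quad(\deg F\le k),\qquad \|w\|\le\frac{2k^2}{b\theta_0}\le c_0\sqrt\ell\,\kappa^{-3/2}.$$

Let $\rho_W=\int\mathrm{Bernoulli}(\theta)^{\otimes W}\,dw(\theta)$. For $I\subseteq W$, we have $\widehat\rho_W(I)=\int\theta^{|I|}dw$. Hence $\widehat\Delta_W(I)=0$ for $|I|\le k$, and $|\widehat\Delta_W(I)|\le\theta_0^{|I|}$ otherwise. Moments with $I\not\subseteq W$ vanish.

For binary $y$, the density of $\mathcal N(y,\sigma^2I)$ relative to $\mathcal N(0,\sigma^2I)$ is $\prod_i(1+y_i\chi_i)$, where $\chi_i=\exp((\tilde y_i-1/2)/\sigma^2)-1$. Under the latter law, the $\chi_i$ are independent and centered, with variance at most $\omega/\sigma^2$. Cauchy–Schwarz and orthogonality give

$$\|(\Delta_W)_\sigma\|^2\le\sum_{j>k}\binom nj\Big(\frac{\omega\theta_0^2}{\sigma^2}\Big)^j\le\sum_{j>k}\Big(\frac{eL}{2j}\Big)^j\le\sum_{j>k}4^{-j}\le\epsilon^{10}.$$

This proves Eq. (A.1).

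**Step 2: One block has a good and a bad version.** Apply Step 1 to a block $A$, with $\ell=1$. Let $\rho^\pm$ be the positive and negative parts of $\rho_A$ restricted to nonzero vectors. Define

$$G=\frac{u_A+\rho^-}{1+\|\rho^-\|},\qquad H=G-\frac{\Delta_A}{1+\|\rho^-\|}.$$

Then $G$ is a probability measure with no mass at zero and positive mass at every unit vector of the block. The measure $H$ has total mass one and equals $\rho^+/(1+\|\rho^-\|)$ away from zero. It is therefore a probability measure of the form

$$H=(1-\eta)\mathbf 0+\eta H',\qquad \eta\le c_0\kappa^{-3/2}\le\tfrac14,$$

where $H'$ is a probability measure on nonzero vectors. The difference $G-H$ is negligible. In particular, the first moments agree, so $\eta>0$.

**Step 3: Many blocks share the same small mass.** Take $\ell=\lfloor\kappa\rfloor$ disjoint blocks $A_1,\dots,A_\ell$. Let $J$ be a uniformly random subset of $[\ell]$, and let $W_J=\bigcup_{j\in J}A_j$. Put $s_j=1$ if $j\in J$, and $s_j=-1$ otherwise. Define

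$$\bar\rho=\mathbb E_J|\rho_{W_J}|,\qquad P=\bar\rho+(1-\|\bar\rho\|)\mathbf 0,\qquad Q_j=P+\mathbb E_J[s_j\Delta_{W_J}].$$

By Eq. (A.1), $\|\bar\rho\|\le c_0/\kappa\le1/4$, and each $Q_j-P$ is negligible. Since $\mathbb E_J[s_j\mathbb 1\{j'\in J\}]=\frac12\mathbb 1\{j=j'\}$,

$$Q_j=\tfrac12u_{A_j}+\big(\bar\rho-\mathbb E_J[s_j\rho_{W_J}]\big)+\big(\tfrac12-\|\bar\rho\|\big)\mathbf 0 .$$

The middle term is nonnegative and has mass $\|\bar\rho\|$. Thus $Q_j$ is a probability measure, and for every $z$,

$$V_{Q_j}(A_j)\ge\tfrac12,\qquad V_{Q_j}(z)\le\frac{|z\cap A_j|}{2b}+\frac{c_0}{\kappa}.\tag{A.2}$$

**Step 4: A decoy captures the plug-in decision.** Let $P,Q$ be any probability measures with $Q-P$ negligible and $h=P(y\ne0)\in(0,1/4]$. Write $P=(1-h)\mathbf 0+hP'$. Add a fresh block $R$ carrying the measures of Step 2. With the second tensor factor on $R$, define probability measures

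$$p=\frac{(1-h)\,\mathbf 0\otimes\mathbf 0+h\,P'\otimes G+h\,\mathbf 0\otimes(G+H)}{1+2h},$$

$$q^\pm=\frac{(1-\eta)\,Q\otimes\mathbf 0+\eta(1-h)\,\mathbf 0\otimes\mathbf 0+h\eta\,P'\otimes H'+2h\,\mathbf 0\otimes M^\pm}{1+2h},$$

where $M^+=G$ and $M^-=H$. Expanding $P$ and $H$ verifies that

$$q^\pm-p=\frac{(1-\eta)(Q-P)\otimes\mathbf 0-h\,P'\otimes(G-H)\pm h\,\mathbf 0\otimes(G-H)}{1+2h}.$$

Both differences are therefore negligible.

Under $p$, the block $R$ covers every nonzero outcome. Any other decision omits some $i\in R$ and misses the $i$th unit vector, which has positive probability. Hence $z_p=R$ uniquely. The definitions also give

$$V_{q^+}(R)=V_p(R)=\frac{2h+h\eta}{1+2h},\qquad V_{q^-}(R)=\frac{3h\eta}{1+2h},\tag{A.3}$$

$$\tfrac12V_Q(z)\le V_{q^\pm}(z)\le V_Q(z)+3h\quad\text{for every }z.\tag{A.4}$$

**Step 5: Negligible differences have small diffusion loss.** Suppose $\nu=q-p$ is negligible and both distributions vanish outside a set $W$ of at most $b^2$ coordinates. Fix $i\in W$. The density of $\nu_\sigma$ has the form

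$$n_0(\tilde y_i)F_0(\tilde y_{-i})+n_1(\tilde y_i)F_1(\tilde y_{-i}),$$

where $n_a$ is the density of $\mathcal N(a,\sigma^2)$ and $\|F_1\|_1=\|(y_i\nu)_\sigma\|$.

Put $\bar\sigma=\max\{1,\sigma\}$. The function $\mathbb 1\{\tilde y_i\ge1/2\}-\Pr(\sigma\xi\ge1/2)$ has absolute value at most one. Its integral against $n_0$ is zero, and its integral against $n_1$ is $\Pr(|\sigma\xi|\le1/2)\ge1/(3\bar\sigma)$. Multiplying it by $\operatorname{sign}F_1$ and integrating against $\nu_\sigma$ gives $\|(y_i\nu)_\sigma\|\le3\bar\sigma\epsilon^5$.

At any level $\tau\ge\sigma$, the densities satisfy

$$q_\tau\,(\hat y_{q,i}-\hat y_{p,i})=(y_i\nu)_\tau-\hat y_{p,i}\,\nu_\tau .$$

Both denoiser coordinates lie in $[0,1]$, and further convolution does not increase total variation. Thus $\mathbb E_{q_\tau}|\hat y_{q,i}-\hat y_{p,i}|^2\le4\bar\sigma\epsilon^5$. Summing over $i\in W$ yields

$$e_\tau(p)\le4b^2\bar\sigma\epsilon^5/\tau^2\le\epsilon\sigma^2/\tau^2.$$

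The last inequality uses $\epsilon\le b^{-16}$ and $\sigma^2=\kappa^3L^3/b\ge1/b$.

**Step 6: The candidates meet few active items.** For $K=1$ and binary $y$, the selected hindsight minimizer is the first decision containing some item $i$. This includes $y=0$, for which it is the first decision overall. So $\mathcal S_{\rm hind}$ lies in a fixed list $\mathcal S_1$ of at most $m$ decisions, regardless of $q$.

Place the at most $b^2$ coordinates of $W$ uniformly at random in $[m]$. For $|z|\le b$,

$$\Pr(|z\cap W|>k)\le\frac{(b^3/m)^{k+1}}{(k+1)!}\le\frac{b^3}{m}\epsilon^5 .$$

The union bound over $\mathcal S_0\cup\mathcal S_1$ is at most $\epsilon^4+b^3\epsilon^5<1$. Fix a placement for which all these intersections have size at most $k$. Each candidate's cost is then a polynomial of degree at most $k$ in the active coordinates. A negligible difference does not change its expectation.

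*Proof of Theorem 4.1.* For (a) and (b), apply Step 4 to $(P,Q)=(H,G)$ on a block $A$, so that $h=\eta$. Eq. (A.4) gives $V_{q^\pm}(A)\ge1/2$. By Eq. (A.3),

$$V_{q^-}(z_p)\le3c_0^2\kappa^{-3},\qquad V_{q^+}(z_p)=V_p(z_p)\le3c_0\kappa^{-3/2}.$$

Use $q^-$ for (a) and $q^+$ for (b).

For (c), apply Step 4 to each pair $(P,Q_j)$ of Step 3. Here $h\le c_0/\kappa$, and $h>0$ because first moments agree. The resulting $p$ does not depend on $j$, and each $q_j^+$ has the same expected cost as $p$ at $z_p$. Eqs. (A.2) and (A.4) give $V_{q_j^+}(A_j)\ge1/4$. They also give, for every $z\in\mathcal Z$,

$$\frac1\ell\sum_{j=1}^\ell V_{q_j^+}(z)\le\frac1{2\ell}+\frac{4c_0}{\kappa}\le\frac C\kappa .$$

Average over the rule's output on $p$, and choose the $j$ with the smallest expected coverage.

Every instance uses at most $(\lfloor\kappa\rfloor+1)b\le b^2$ coordinates. Steps 5 and 6 therefore give the diffusion bound and the remaining cost equalities. □

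### A.2 PROOFS RELATED TO SECTION 4.2

Replace $y$ by a uniformly random column. This preserves all expected costs and $\Phi$, and by data processing it does not increase Eq. (1). We may thus assume $K=1$.

For any complex-valued $\Psi$, Cauchy–Schwarz and $\int(\sqrt{q_\sigma}-\sqrt{p_\sigma})^2\le D_{\rm KL}(q_\sigma\|p_\sigma)$ give

$$|\mathbb E_{q_\sigma}\Psi-\mathbb E_{p_\sigma}\Psi|\le\sqrt\epsilon\,\big(\|\Psi\|_{L^2(q_\sigma)}+\|\Psi\|_{L^2(p_\sigma)}\big).\tag{A.5}$$

We also use the elementary bounds

$$\tfrac12\min\{1,t_z\}\le1-e^{-t_z}\le1-f(y,z)\le\min\{1,t_z\}.\tag{A.6}$$

*Proof of Theorem 4.2.*

**Step 1: An entire function approximates saturation.** Define

$$\varphi(u)=\Big(\frac{\sin\sqrt{3u}}{\sqrt{3u}}\Big)^4,\qquad\varphi(0)=1.$$

For real $s$, we have $1-s^2/3\le(\sin s/s)^2\le(1+s^2/3)^{-1}$. The first inequality follows from the fourth-order Taylor bound for $\cos2s$. The second is $\csc^2s\ge s^{-2}+1/3$, which follows from the positive Laurent coefficients of $\csc^2$ for $0<|s|<\pi$ and is immediate for $|s|\ge\pi$. Hence, for $u\ge0$,

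$$0\le\varphi(u)\le(1+u)^{-2},\qquad\tfrac12\min\{1,u\}\le g(u)\le1-\varphi(u)\le2\min\{1,u\}.\tag{A.7}$$

For complex $s$, $|\sin s/s|\le e^{|\operatorname{Im}s|}$. For $u\ge0$ and $\zeta\in\mathbb C$,

$$|\operatorname{Im}\sqrt{u+\zeta}|^2=\tfrac12\big(|u+\zeta|-u-\operatorname{Re}\zeta\big)\le|\zeta|.$$

Therefore

$$|\varphi(u+\zeta)|\le e^{7\sqrt{|\zeta|}}.\tag{A.8}$$

**Step 2: Its expectation passes from $p$ to $q$.** Let $a\ge1$ and $|U|\le ba^2/r^3$. Let $A$ be disjoint from $U$, with $|A|\le b$. We claim that

$$|(\mathbb E_q-\mathbb E_p)\,\varphi(t_U/a)|\le\delta,\qquad|(\mathbb E_q-\mathbb E_p)\,[t_A\varphi(t_U/a)]|\le\delta.\tag{A.9}$$

Put $\beta=\sigma\sqrt{|U|}/a$, so that $\beta^{2/3}\le\kappa L/r\le L/52$. Let $\xi,\xi'$ be independent standard normal variables, and define

$$\Psi(\tilde y)=\mathbb E_{\xi'}\,\varphi\Big(\frac1a\sum_{i\in U}\tilde y_i+\mathrm i\beta\xi'\Big).$$

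Given $y$, the argument of $\varphi$ is distributed as $t_U/a+\beta(\xi+\mathrm i\xi')$. This perturbation is rotationally symmetric. The mean value property, with integrability from Eq. (A.8), gives $\mathbb E[\Psi\mid y]=\varphi(t_U/a)$.

Write $\varrho=|\xi+\mathrm i\xi'|$. Young's inequality gives $14\sqrt{\beta\varrho}\le\varrho^2/4+26\beta^{2/3}$, and $\mathbb Ee^{\varrho^2/4}=2$. By Jensen's inequality and Eq. (A.8),

$$\mathbb E[|\Psi|^2\mid y]\le2e^{26\beta^{2/3}}\le2\epsilon^{-1/2}.$$

Eq. (A.5) proves the first claim. For the second, multiply $\Psi$ by $\sum_{i\in A}\tilde y_i$. Given $y$, this factor is independent of $\Psi$, has mean $t_A$, and has second moment at most $b^2(1+\sigma)^2$.

**Step 3: Every coverage value is determined up to a factor of order $r^{3/2}$.** Take $a=r^{3/2}$ and $U=z\in\mathcal Z$. By Eqs. (A.6) and (A.7),

$$\frac{1-f(y,z)}{2a}\le1-\varphi(t_z/a)\le4\,(1-f(y,z)).$$

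Eq. (A.9) now gives

$$V_q(z)\le8aV_p(z)+2a\delta,\qquad V_p(z)\le8aV_q(z)+2a\delta.\tag{A.10}$$

Since $V_p(z^*)\le V_p(z_p)$,

$$V_q(z^*)\le8aV_p(z_p)+2a\delta.\tag{A.11}$$

Applying the second inequality of Eq. (A.10) at $z_p$ proves (a).

**Step 4: CWCE prevents overvaluation of the model's decision.** Put $v=V_p(z_p)$ and $u=V_q(z_p)$. We claim that $v\le4u+8\sqrt\epsilon$. This is immediate if $v=0$ or $u>1/2$, so assume neither holds.

Condition $\pi_q$ and $\pi_p$ on $\{z_p,z_0\}$, and let $\alpha_q,\alpha_p$ be the resulting probabilities of $z_p$. Costs are at most one, and $\mathcal E_p(z_0)-\mathcal E_p(z_p)\ge v/2$. Hence

$$\alpha_q\ge\tfrac12-\tfrac u2,\qquad\alpha_p\le\tfrac12-\tfrac v8 .$$

The chain rule for relative entropy and Pinsker's inequality give

$$\epsilon\ge\mathcal C_{\mathcal S}(p)\ge2\big(\mathcal E_q(z_p)+\mathcal E_q(z_0)\big)(\alpha_q-\alpha_p)^2\ge(\alpha_q-\alpha_p)^2 .$$

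This proves the claim. Substituting it into Eq. (A.11), and using $\sqrt\epsilon\le\delta/3$, proves (b).

**Step 5: The greedy pool certifies the optimum.** Let $U$ be the pool of Algorithm 1. Set

$$a=r^2,\qquad A=z^*\setminus U,\qquad v=\mathbb E_q\min\{1,t_U/r\}.$$

Eq. (A.9) applies because $|U|\le rb$. Maclaurin's inequality gives $\mathbb E_{\hat z}f(y,\hat z)\le(1-t_U/|U|)^b\le e^{-t_U/r}$. Thus

$$v\le2\,\mathbb E\,V_q(\hat z).\tag{A.12}$$

Abbreviate $\varphi=\varphi(t_U/a)$. Since $a\ge r$, Eqs. (A.7) and (A.9) imply

$$\mathbb E_q[1-\varphi]\le2v,\qquad\Phi(U)\le\mathbb E_p[1-\varphi]\le2v+\delta.\tag{A.13}$$

Suppose $i\in A$. Then the greedy procedure took $rb$ steps without selecting $i$. By concavity of $g$, every step gained at least $\Phi(U\cup\{i\})-\Phi(U)$. Using $y_i/a\le1$ and Eq. (A.7),

$$\frac{\Phi(U)}{rb}\ge\mathbb E_p\frac{y_i/a}{(1+t_U/a)(1+t_U/a+y_i/a)}\ge\frac{\mathbb E_p[y_i\varphi]}{2a}.$$

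Summing over $i\in A$ gives $\mathbb E_p[t_A\varphi]\le2r\Phi(U)$, which also holds when $A$ is empty. By Eqs. (A.9) and (A.13),

$$\mathbb E_q[t_A\varphi]\le4rv+(2r+1)\delta .$$

Finally, $0\le\varphi\le1$ implies $\min\{1,t_A\}\le1-\varphi+t_A\varphi$. Therefore

$$\begin{aligned}V_q(z^*)&\le\mathbb E_q\min\{1,t_U\}+\mathbb E_q\min\{1,t_A\}\\&\le rv+2v+4rv+(2r+1)\delta\\&\le7rv+3r\delta .\end{aligned}$$

Eq. (A.12) proves (c). □

*Proof of Proposition 4.3.* Fix $z$, and let $F(w)=(\mathbb E_q-\mathbb E_p)\prod_{i\in z}(1-wy_i)$. On the circle $w=1-e^{\mathrm i\theta}$, each factor has modulus at most one, so $|F(w)|\le2$.

Given $y$, the product $\prod_{i\in z}(1-w\tilde y_i)$ has mean $\prod_{i\in z}(1-wy_i)$ and second absolute moment at most $(1+\sigma^2\theta^2)^b$. Let $\theta_1=\min\{\pi,\sqrt{L/(2b\sigma^2)}\}$. Eq. (A.5) gives $|F(w)|\le2\epsilon^{1/4}$ for $|\theta|\le\theta_1$. Subharmonicity of $\log|F|$ at the center of the circle yields

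$$|\mathcal E_q(z)-\mathcal E_p(z)|=|F(1)|\le2e^{-\theta_1L/(4\pi)}.$$

Regret is at most twice the maximum of this difference over $z$. The claim follows from $4\sqrt2\,\pi<18$. □
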